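# Bundle Decomposition for Planning with Sensing: Complete Tracking and Space Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal belief tracking uses space exponential in the causal width of a planning problem and time exponential in its width. It is known to be complete when the problem is causally decomposable. We strengthen this result in two ways. First, we give a tracker that is complete for all problems and uses space exponential in a new parameter, the *bundle width*. On causally decomposable problems it retains the old space bound, and its time per step is exponential in the causal width alone, apart from an additive cost that does not grow with the execution. For every causal structure, we show that some problem with that structure, with domains of size 16, requires space exponential in the bundle width. Second, we show that space exponential in the causal width is enough even when beams share non-deterministic variables, provided that the bundles not contained in a beam are preserved by a fixed *edge operation*. This condition is tight at the level of languages. If effects and sensors are written as conjunctions over a fixed finite constraint language with equality and constants, then either an edge operation exists and tracking takes polynomial time and space, or exponential space is required at constant causal width.

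## 1 Introduction

An agent that acts with partial information must know which actions are applicable, which observations may come next, and whether it has reached the goal. When beliefs are sets of states, these questions can be answered in time and space exponential in the *width* of the problem [Bonet and Geffner, 2012]. Since the width is often large, Bonet and Geffner [2013] split the problem into small, causally closed sets of variables called *beams*. Their algorithm, causal belief tracking (CBT), reduces the exponent of the space bound to the *causal width*, while the time per step stays exponential in the width. CBT is complete for *causally decomposable* problems, where, roughly, beams share only variables whose history can be recovered from a single value. Later formulations allow the shared variables to be backward deterministic [Bonet and Geffner, 2014; 2016]. Other exact methods, such as regression [Brafman and Shani, 2016] and circuit filtering [Shahaf and Amir, 2007], keep a record that grows with the execution.

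These results do not say how much space is needed when decomposability fails. We answer this question in terms of the causal structure and in terms of the language. On the structural side, we merge beams into *bundles* and obtain a tracker that is complete without any decomposability assumption. It keeps the space bound of CBT on causally decomposable problems, improves the time bound, and comes with a space lower bound for each causal structure. On the language side, we show that large bundles need little space when their effects and sensors are preserved by an edge operation, as are linear equations and difference bounds over a fixed domain. For finite languages with equality and constants, we prove that no other language admits tracking in polynomial space.

We begin with the model and the theorem of Bonet and Geffner. We then present the structural results, the algebraic results, and an extension to backward deterministic variables. All proofs are in the appendix.

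## 2 Planning with Sensing

We use the model and language of Bonet and Geffner [2013].

### 2.1 Model

An action $a$ maps a state $s$ to a non-empty set of successors $F(a,s)$. A *belief* is a set of states. Doing $a$ and observing $o$ turns the belief $b$ into the set of successors of states in $b$ that are compatible with $o$. An execution $a_0,o_0,\ldots,a_{T-1},o_{T-1}$ is *possible* if each action is applicable in every state of the belief that precedes it, and no belief is empty. It *achieves the goal* if all the states in its last belief are goal states.

### 2.2 Syntax

A problem $P=\langle V,I,A,G,V',W\rangle$ has state variables $V$ with explicitly listed domains of size at most $d$, initial literals $I$, actions $A$, goal literals $G$, and observables $V'$. Actions have literals as preconditions and consistent conditional effects $C\to E_1|\cdots|E_n$. The formula $W_a(Y=y)$ holds in the states where $Y=y$ may be observed after $a$. An observation $o_i$ is a partial valuation of $V'$. We take $V'$ to be disjoint from $V$, giving each observable state variable a sensor of its own.

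The variables in preconditions or in the goal are the *query variables*. Query variables and observables together are the *targets*. We keep the standing assumptions of Bonet and Geffner: a non-deterministic effect has only one variable in its heads, and every observable is relevant, in the sense recalled below, to a query variable.

The *immediate causes* $Ca(Z)$ of a state variable $Z$ are the other variables in the bodies of effects on $Z$. Those of an observable are the variables in its sensor formulas. The initial belief and the transitions then factor as

$$b_0=\prod_{Z\in V} I_Z,\qquad F(a,s)=\prod_{Z\in V}F_{a,Z}(s),$$

where $F_{a,Z}(s)$ is non-empty and depends only on the values of $Z$ and $Ca(Z)$ in $s$. A variable is *deterministic* if no non-deterministic effect acts on it, and a problem is deterministic if all its state variables are.

## 3 Belief Tracking and Causal Width

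**Definition 1.** A *tracker* is a deterministic algorithm that reads an execution once, from left to right. After each step it reports whether the prefix read is possible and, if so, whether it achieves the goal. It is *sound and complete* if all its reports are correct.

For this task it is enough to know whether the belief is empty and which values each query variable takes in it. The space of a tracker counts all its memory except a read-only copy of $P$. The notation $O^*$ hides factors polynomial in the size of $P$, and never hides a dependence on the length $T$ of the execution.

*Causal relevance* is the reflexive and transitive closure of the immediate cause relation. The *beam* $B(X)$ is the set of state variables causally relevant to $X$, and the beams of $P$ are those of its targets. An observable $Y$ is *evidentially relevant* to each variable in $B(Y)$. *Relevance* is the transitive closure of causal and evidential relevance together. A state variable $Z$ is *determined* if every variable in $B(Z)$ is deterministic and initially known.

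Determined variables are not counted in any width. The *width* $w$ is the largest number of state variables relevant to a query variable, and the *causal width* $w_c$ is the largest size of a beam.

A *memory variable* is one whose value at any time is fixed by its value at any other time, given the actions and the initial belief.

**Definition 2** (Bonet and Geffner [2013]). $P$ is *causally decomposable* if any two beams either share only memory variables or are both contained in one beam.

**Theorem 3** (Bonet and Geffner [2013]). *CBT is sound, and is complete for causally decomposable problems. Its space is exponential in $w_c$ and its time per step is exponential in $w$.*

## 4 Bundle Tracking

Two beams can be tracked separately as long as they agree on the history of the variables they share. For deterministic variables, agreement on the initial values is enough. We therefore merge beams only when they share a non-deterministic variable.

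**Definition 4.** Two targets are *linked* if their beams share a non-deterministic variable. For a target $X$, let $O(X)$ be the set of observables that can be reached from $X$ by a chain of links in which every member after $X$ is an observable. It includes $X$ if $X$ is an observable. The *bundle* of $X$ is

$$K(X)=B(X)\cup\bigcup_{Y\in O(X)}B(Y).$$

**Definition 5.** The *bundle width* $w_b$ is the largest number of variables in a bundle that are not determined.

**Theorem 6.** *Every problem satisfies $w_c\le w_b\le w$. If $P$ is deterministic, every bundle is a beam. If $P$ is causally decomposable, it can be transformed in polynomial time so that every bundle is contained in a beam, without changing the beams, the possible executions, or their beliefs.*

An *anchor* is a state variable $Z$ such that all the variables in $B(Z)$ are deterministic. Let $M(X)$ be the set of anchors in $K(X)$. A *tag* for $X$ is an initial valuation of $M(X)$. Labelling information with assumptions about the initial state is an idea that we take from Palacios and Geffner [2009]. Here the tags are what ties the bundles together.

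**Definition 7.** *Bundle tracking* keeps a table $R_X$ for each target $X$. Its rows are pairs $(\mu,s)$ of a tag and a valuation of $K(X)$. Initially the rows are the pairs $(s|_{M(X)},s)$ for the initial valuations $s$ of $K(X)$. After an action $a$ and an observation $o$, each row $(\mu,s)$ is replaced by the rows $(\mu,s')$ such that

1. $s'(Z)\in F_{a,Z}(s)$ for all $Z\in K(X)$, and
2. $s'$ satisfies $W_a(Y=y)$ for each literal $Y=y$ in $o$ with $Y\in O(X)$.

Let $J_Y$ be the set of tags that occur in $R_Y$. A tag $\mu$ is *live* if the relational join of $\{\mu\}$ with all the sets $J_Y$, $Y\in V'$, is non-empty. Queries about $X$ are answered from the rows of $R_X$ with live tags. The live tags are recomputed only when some $J_Y$ changes.

Liveness is a constraint satisfaction problem over the *anchor graph*. Its vertices are the anchors that are not determined and lie in the bundle of some observable. Two vertices are adjacent if they lie in the bundle of the same observable. A *pseudo tree* for this graph is a rooted forest on its vertices in which adjacent vertices lie on a common branch [Freuder and Quinn, 1985].

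**Theorem 8.** *Bundle tracking is sound and complete for every problem, and uses space $O^*(d^{w_b})$. Given a pseudo tree of height $h$ for the anchor graph, it processes an execution of length $T$ in total time*

$$O^*\!\left(T\,d^{2w_b}+d^{2w_b+h}\right).$$

*A pseudo tree with $h\le w$ can be found in polynomial time.*

By Theorem 6, these bounds hold with $w_c$ in place of $w_b$ for causally decomposable problems and for all deterministic problems. On the first class, Theorem 3 allows a cost exponential in $w$ at every step. Theorem 8 replaces it by an additive term that is independent of $T$.

In Minesweeper on an $N\times N$ grid, $w_b\le 9$ and $w=\Theta(N^2)$. Recursive bisection with separators two cells thick gives $h=O(N)$. Exact tracking thus takes polynomial space and total time $T\cdot\mathrm{poly}(N)+2^{O(N)}$.

The use of graph structure to query a factored belief is not new: Bonet and Geffner [2016] use jointrees. The additive bound comes from the fact that the sets $J_Y$ can only shrink. The additive term cannot be made polynomial unless P = NP, since static variables with ternary sensors encode 3-SAT.

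## 5 Lower Bounds for Causal Structures

The *causal structure* of a problem consists of its variables, the immediate cause relation, and the indication of which variables are observables, query variables, deterministic, and determined. It fixes all three widths and the anchor graph. The next result shows that no smaller structural parameter can replace $w_b$, even on a single structure.

**Theorem 9.** *For every causal structure $\Sigma$ and every integer $c\ge2$, there is a problem with structure $\Sigma$, with $d=8c$, and of size polynomial in $|\Sigma|$ and $c$, on which every sound and complete tracker needs at least $c^{w_b}-1$ bits.*

The bounds in Theorems 8 and 9 differ only in the base, $d$ against $d/8$, and in a polynomial factor. The idea of the proof is that information can be moved backwards along causal links: a non-deterministic variable guesses a bit, and a sensor confirms the guess. A whole bundle can then act as a single table.

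Combined with the treewidth dichotomy for constraint satisfaction [Grohe *et al.*, 2001; Grohe, 2007], the two theorems identify the tractable classes of structures.

**Theorem 10.** *Let $\mathcal C$ be a recursively enumerable class of causal structures. Consider the problems with structure in $\mathcal C$, with no bound on $d$.*

1. *They have a sound and complete tracker with polynomial space if and only if $w_b$ is bounded on $\mathcal C$.*
2. *Assuming FPT $\ne$ W[1], they have one with polynomial space and polynomial time per step if and only if both $w_b$ and the treewidth of the anchor graph are bounded on $\mathcal C$.*

## 6 Closed Bundles

To go below the bundle width, we must look at the content of effects and sensors. An operation on a set $D$ *preserves* a relation if applying it coordinatewise to tuples of the relation always gives a tuple of the relation. For $k\ge2$, a *$k$-edge operation* [Berman *et al.*, 2010] is an operation $e$ of arity $k+1$ such that

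$$e(y,y,x,\ldots,x)=e(y,x,y,x,\ldots,x)=x,$$

and $e(x,\ldots,x,y,x,\ldots,x)=x$ whenever the single $y$ is in one of the positions $4,\ldots,k+1$. Two examples are $e(x_1,x_2,x_3)=x_2-x_1+x_3$ over a finite field, which preserves linear equations, and $e(x_1,\ldots,x_4)=\mathrm{median}(x_2,x_3,x_4)$, which preserves 2-CNF formulas and difference bounds.

The *transition relation* of $a$ and $Z$ is the set of tuples $(s|_{Ca(Z)\cup\{Z\}},v)$ with $v\in F_{a,Z}(s)$.

**Definition 11.** Let $e$ be an edge operation on $D$. The bundle of $X$ is *closed* if its variables have domain $D$ and $e$ preserves the initial sets and transition relations of all $Z\in K(X)$, and the sensor formulas of all $Y\in O(X)$. A problem is *$e$-decomposable* if each bundle is closed or is contained in a beam.

**Theorem 12.** *Fix an edge operation $e$ on a finite set. The $e$-decomposable problems have a sound and complete tracker that uses space $O^*(d^{O(w_c)})$ and time $O^*(d^{O(w)})$ per step. The hidden constants depend only on $e$.*

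These are the bounds of Theorem 3. By Theorem 6 they cover every causally decomposable problem, and they also cover problems whose bundle width is unbounded. The tracker stores the table of a large bundle by means of the compact representations of Idziak *et al.* [2010], which we use as a subroutine.

As an example, take $n$ robots and some static landmarks on a line of fixed length. A move advances a robot by one cell or fails. Sensors report the offset between two robots, or between a robot and a landmark, with an error of at most one. Further sensors test arbitrary conditions on triples of landmarks. The causal width is at most 3 and the bundle width is at least $n$. The robot positions are shared among beams, and they are neither memory variables nor backward deterministic. Still, the bundle that contains them is preserved by the median, and the landmark sensors have their beams as bundles. Polynomial space is therefore enough.

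## 7 A Dichotomy for Languages

We now ask whether some other property of the language could take the place of the edge operation. Let $\Gamma$ be a finite set of relations on a finite set $D$ that contains equality and all the singletons $\{v\}$.

**Definition 13.** A *$\Gamma$-problem* is a problem whose state variables range over $D$, and whose initial sets, transition relations, and sensor formulas are given as conjunctions of atoms over $\Gamma$. The empty conjunction is allowed.

**Theorem 14.** *For each such $\Gamma$, one of the following holds.*

1. *An edge operation preserves all the relations in $\Gamma$. Then the $\Gamma$-problems have a sound and complete tracker with polynomial space and polynomial time per step, whatever their widths.*
2. *No edge operation does. Then for each $n\ge2$ there is a $\Gamma$-problem of size polynomial in $n$, with $O(n)$ state variables, on which every sound and complete tracker needs at least $\binom{n}{\lfloor n/2\rfloor}$ bits. Its causal width is at most the largest arity in $\Gamma$, and all but a constant number of its variables are static.*

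The language of ternary Horn clauses falls in the second case. Hence a language can require exponential space even though its satisfiability problem is easy.

Part 1 is a direct application of the algorithm of Idziak *et al.* For Part 2, Berman *et al.* [2010] showed that languages without an edge operation define doubly exponentially many relations. That count does not suffice here, because the definitions may use many auxiliary variables, and these would be state variables of the problem. We show that a constant number of them, reused over time, is enough. The proof rests on a theorem of Barto [2018]. Extracting disjunctions from the failure of congruence modularity is an idea of Bova *et al.* [2013], also used by Chen and Valeriote [2019] for learning. Our gadget is close to the two-variable test for modularity of Dent *et al.* [2012].

Sharma and Velusamy [2026] study the space needed to decide a stream of constraints. This corresponds to the case where all variables are static, and there polynomial space is enough for every finite language.

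## 8 Extensions

Bonet and Geffner [2014; 2016] also let beams share *backward deterministic* variables. In our setting, $Z$ is backward deterministic if, in the belief reached by any possible execution and for any applicable action, two states that have successors with the same value of $Z$ also have the same value of $Z$.

Suppose that a set $N$ of such variables is given. In the definitions of links and anchors, treat the variables in $N$ as if they were deterministic, and let $w_b$ and $h$ refer to the resulting bundles. Let tags record the current value, rather than the initial value, of the anchors in $N$. Finally, recompute liveness after every step and delete the rows whose tags are not live.

**Theorem 15.** *The modified tracker is sound and complete. It uses space $O^*(d^{w_b})$ and time $O^*(d^{2w_b}+d^{w_b+h})$ per step. If every variable that lies in two distinct maximal beams is deterministic or in $N$, then $w_b=w_c$.*

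## 9 Summary

We have extended the completeness theorem for causal belief tracking to all problems, with a space bound whose exponent is necessary for every causal structure. On causally decomposable problems the space bound is unchanged, and the cost of global inference no longer grows with the execution. We have also extended the original time and space bounds to $e$-decomposable problems, and shown that edge operations characterize the finite languages, with equality and constants, that can be tracked in polynomial space.

The lower bounds concern the worst case and use exponentially long executions, as they must, since a short execution can simply be stored. The dichotomy is for languages with a single type of variable. Typed languages, in which some types are never subject to non-deterministic effects, remain to be classified.

## Appendix: Proofs

A set of state variables is *causally closed* if it contains the immediate causes of its members. For a given execution, a *run* is a sequence of states $s_0,\ldots,s_T$ such that $s_0\in b_0$, $s_{t+1}\in F(a_t,s_t)$, and $s_{t+1}$ satisfies $W_{a_t}(Y=y)$ for each literal $Y=y$ in $o_t$. The belief after the execution is the set of last states of runs. An *$X$-run* is defined in the same way, using only the variables in $K(X)$ and the observables in $O(X)$.

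### A.1 Bundles

The sets $O(Y)$ for $Y\in V'$ are the connected components of the link relation on observables. We call them *classes*. Observables in the same class have the same bundle, and every $O(X)$ is a union of classes. Bundles are causally closed.

**Lemma 16.**

1. *Every variable in $K(X)$ is relevant to $X$.*
2. *If $Y$ is an observable outside $O(X)$, then $K(X)\cap K(Y)$ is a causally closed set of anchors.*
3. *A component of the anchor graph has at most $w$ vertices. If it meets $K(X)$, all its vertices are relevant to $X$.*

*Proof.* If the beam of an observable $Y$ meets the beam of a target $X$ in a variable $Z$, then $Y$ is evidentially relevant to $Z$, and $Z$ is causally relevant to $X$. So $Y$ is relevant to $X$. Applying this along chains of links gives (1).

For (2), the intersection is causally closed. If it contained a non-deterministic variable, some member of $O(Y)$ would be linked to $X$ or to a member of $O(X)$, and $Y$ would be in $O(X)$. Hence all its variables are deterministic, and so they are anchors.

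For (3), the first observation shows that observables whose bundles meet are relevant to each other. Thus all the vertices of a component are relevant to any observable whose bundle meets the component. Such an observable is relevant to a query variable, which gives the bound $w$. Now let $Z\in K(X)$ be a vertex of the component, and choose an observable $Y$ with $Z\in B(Y)$. The component is relevant to $Y$, $Y$ is relevant to $Z$, and $Z$ is relevant to $X$. ∎

**Proof of Theorem 6.** The inequalities follow from $B(X)\subseteq K(X)$, Lemma 16(1), and the assumption that each observable is relevant to a query variable. A deterministic problem has no links, so its bundles are beams.

Let $P$ be causally decomposable, and let $Z$ lie in two distinct maximal beams. No beam contains both, so $Z$ is a memory variable. Its next value is therefore fixed by its current value and the actions. In particular, $F_{a,Z}(s)$ is a singleton whenever $s$ is in the belief reached by a possible execution and $a$ is applicable in that belief. For every such $Z$, replace each non-deterministic effect on $Z$ by its first alternative, leaving the relation $Ca$ as it is. By induction on the length of executions, the possible executions and their beliefs do not change.

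Now every non-deterministic variable lies in at most one maximal beam. If a maximal beam $B^*$ contains $B(X)$, and $Y$ is linked to $X$, then any maximal beam containing $B(Y)$ shares a non-deterministic variable with $B^*$, and hence equals $B^*$. Following the links gives $K(X)\subseteq B^*$. ∎

### A.2 Bundle Tracking

**Lemma 17.** *The projection of the belief on $K(X)$ is the set of valuations $s$ such that $(\mu,s)\in R_X$ for some live tag $\mu$.*

*Proof.* By induction on the execution, $R_X$ consists of the pairs $(s_0|_{M(X)},s_T)$ given by the $X$-runs. A run restricts to an $X$-run for every target $X$. The tags of these restrictions all come from one initial state, so they are live. This proves one inclusion.

For the other, let $(\mu,s)\in R_X$, and let $\nu$ be a valuation in the join that shows $\mu$ to be live. Choose an $X$-run that gives this row. For each class not contained in $O(X)$, choose a member $Y$ and a $Y$-run with tag $\nu|_{M(Y)}$.

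By Lemma 16(2), any two of the chosen sequences overlap in a causally closed set of deterministic variables. Both start with the values of $\nu$ on this set, so by induction on time they agree on it throughout. The sequences can therefore be merged into one sequence over the union $K^*$ of their bundles. It respects the initial sets and the transitions. It also respects all the observations, because each observable is in $O(X)$ or in a chosen class.

The variables outside $K^*$ affect neither $K^*$ nor any sensor. Give them any allowed values, step by step, which is possible because the sets $I_Z$ and $F_{a,Z}$ are non-empty. The result is a run whose last state extends $s$. ∎

**Proof of Theorem 8.** By Lemma 17, the tracker knows whether the belief is empty and which values each query variable takes. It is therefore sound and complete.

Determined variables are anchors with a single initial value, and the current values of the anchors in a row are fixed by its tag. A row is thus identified by the initial values of the anchors that are not determined, together with the current values of the variables that are not anchors. So each table has at most $d^{w_b}$ rows and at most $d^{w_b}$ tags, and can be stored in an array indexed in this way. Each row has at most $d^{w_b}$ successors. Updating the tables and answering the queries takes time $O^*(d^{2w_b})$ per step.

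Testing whether a tag is live is a constraint satisfaction problem whose scopes, once determined variables are removed, are cliques of the anchor graph. Each scope lies on a branch of the pseudo tree. Backtracking along the branches, with different subtrees solved independently, takes time $O^*(d^h)$ and polynomial extra space. Recomputing all the live tags thus takes time $O^*(d^{w_b+h})$.

An update never creates a tag, so the sets $J_Y$ only shrink. They change at most $|V'|\,d^{w_b}$ times in the whole execution. All the recomputations together therefore take time $O^*(d^{2w_b+h})$.

Finally, a depth-first search forest is a pseudo tree, and its height is at most $w$ by Lemma 16(3). ∎

### A.3 Lower Bounds for Structures

**Proof of Theorem 9.** Each state variable $Z$ holds a datum $z_Z\in\{1,\ldots,c\}$ and three bits $f_Z,g_Z,r_Z$. The bits start at 0. The datum never changes. It is 1 if $\Sigma$ marks $Z$ as determined, and is unknown otherwise. Observables are Boolean, and report 0 unless stated otherwise. For an observable $Y$, let $\varphi_Y=\bigvee_{Z\in Ca(Y)}f_Z$. The goal is empty, and the actions are as follows.

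| Action | Available for | Behaviour |
|---|---|---|
| clear$(Z)$ | all $Z$ | $f_Z:=0$ |
| load$(Z,v)$ | all $Z$ and $v$ | $f_Z:=[z_Z\ne v]$ |
| push$(Z',Z)$ | $Z'\in Ca(Z)$ | $f_Z:=f_Z\lor f_{Z'}$ |
| copy$(Z',Z)$ | $Z'\in Ca(Z)$ | $g_Z:=g_{Z'}$ |
| guess$(U)$ | non-deterministic $U$ | $g_U:=0\mid1$ |
| absorb$(Z)$ | all $Z$ | $f_Z:=f_Z\lor g_Z$ |
| record$(Z)$ | all $Z$ | $r_Z:=r_Z\lor\neg f_Z$ |
| sense$(Y)$ | observables $Y$ | $Y$ reports $\varphi_Y$ |
| check$(Y,Z)$ | $Z\in Ca(Y)$ | $Y$ reports $[g_Z=\varphi_Y]$ |
| ask$(X)$ | query variables $X$ | no effect |

Only ask$(X)$ has a precondition, namely $f_X\lor r_X$, which is a set of literals of the form $X\ne x$. The problem has structure $\Sigma$ and polynomial size.

*Moving a flag backwards.* Let $U\in B(Y)$ be non-deterministic, and fix a causal path from $U$ to some $Z\in Ca(Y)$. The sequence pull$(Y,U)$ does guess$(U)$, copies $g$ along the path, does check$(Y,Z)$ with observation 1, and does absorb$(U)$. From each state, exactly one guess survives. Apart from changes to $g$ bits, the effect is $f_U:=f_U\lor\varphi_Y$.

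*Comparing the data with a valuation.* Fix a target $X$ whose bundle attains $w_b$. We may assume $w_b\ge1$. Let spread$(X)$ consist of $|K(X)|$ rounds. Each round does all the pushes inside $K(X)$, and all the sequences pull$(Y,U)$ with $Y\in O(X)$. Define the *signal* to be $\varphi_X$ if $X$ is an observable, and $f_X$ otherwise.

If all the flags $f_Z$ in $K(X)$ are 0, they remain 0. Suppose that one of them is 1. It lies in $B(X)$, or in $B(Y_j)$ for some chain of links $X=Y_0,\ldots,Y_j$. In the second case, pushes carry it to $Ca(Y_j)$, and a pull carries it to a non-deterministic variable in $B(Y_{j-1})$. Continuing along the chain, it reaches $B(X)$, and from there pushes carry it to the signal. A shortest such route has fewer than $|K(X)|$ moves. So after spread$(X)$, the signal is the disjunction of the flags that $K(X)$ had before.

Let $\Omega$ be the set of the $c^{w_b}$ possible valuations of the data in $K(X)$. For $u\in\Omega$, let test$(u)$ do load$(Z,u_Z)$ for all $Z\in K(X)$, followed by spread$(X)$. It eliminates no valuation of the data, and leaves the signal equal to $[z\ne u]$.

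*Counting.* Fix $u_0\in\Omega$. For each $S\subseteq\Omega\setminus\{u_0\}$ we define a possible execution $\tau_S$.

- If $X$ is an observable, $\tau_S$ does, for each $u\in S$, test$(u)$ and then sense$(X)$ with observation 1. The remaining valuations are those of $\Omega\setminus S$. The continuation "test$(u)$, then sense$(X)$ with observation 0" is possible if and only if $u\notin S$.
- If $X$ is a query variable, $\tau_S$ does, for each $u\in S$, test$(u)$ and then record$(X)$. Afterwards $r_X=[z\in S]$. The continuation "test$(u)$, then ask$(X)$" is possible if and only if $u\in S$.

In both cases, any two of these $2^{c^{w_b}-1}$ executions are distinguished by a continuation. They must leave the tracker in different memory states. ∎

**Proof of Theorem 10.** If $w_b$ is bounded, Theorem 8 gives polynomial space. Suppose that it is unbounded. The problems of Theorem 9 have size at most $(|\Sigma|c)^\alpha$ for an absolute constant $\alpha$. A space bound $O(|P|^\beta)$ then fails for a structure with $w_b>\alpha\beta$ and large $c$. This proves (1).

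If the treewidth is bounded as well, each liveness test takes polynomial time and space by the standard algorithm for constraint problems of bounded treewidth. This proves one direction of (2).

For the converse we use the following result [Grohe *et al.*, 2001; Grohe, 2007]. If $\mathcal G$ is a recursively enumerable class of graphs of unbounded treewidth, then binary constraint satisfaction with constraint graph in $\mathcal G$, parameterized by the number of variables, is not fixed-parameter tractable unless FPT = W[1].

Let $\mathcal G$ be the class of anchor graphs of $\mathcal C$, and take an instance with graph $H\in\mathcal G$ and domain $\{1,\ldots,c\}$, where $c\ge2$. Enumerate $\mathcal C$ until a structure with anchor graph isomorphic to $H$ appears, and build the problem of Theorem 9 for it. For each pair of values $(v,v')$ forbidden on an edge $\{Z,Z'\}$, choose an observable $Y$ with $Z,Z'\in K(Y)$. Clear the flags in $K(Y)$, do load$(Z,v)$, load$(Z',v')$ and spread$(Y)$, and then do sense$(Y)$ with observation 1. This eliminates exactly the valuations with $z_Z=v$ and $z_{Z'}=v'$.

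The whole execution is possible if and only if the instance is satisfiable. It is built in time $f(H)\,c^{O(1)}$ for a computable $f$. A tracker with polynomial time per step would thus give a fixed-parameter algorithm. ∎

### A.4 Closed Bundles

Fix a $k$-edge operation $e$ on $D$. Since $e(x,\ldots,x)=x$, the relations preserved by $e$ include equality and the singletons. They are closed under join and projection, and hence under fixing a coordinate to a constant.

We use the following notions and result from Berman *et al.* [2010] and Idziak *et al.* [2010]. The operation $e$ determines a set of *minority pairs* in $D^2$. A *fork* of $R\subseteq D^n$ is a triple $(i,v,v')$, with $(v,v')$ a minority pair, such that two tuples of $R$ agree before coordinate $i$ and have the values $v$ and $v'$ at $i$. A *representation* of $R$ is a subset of $R$ that has the same forks as $R$, and the same projection on each set of fewer than $k$ coordinates. Keeping only one witness for each of these requirements gives a *compact* representation, with $O(n^{k-1})$ tuples.

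> **Restriction** [Idziak *et al.*, 2010]. Let $R\subseteq D^n$ and $S\subseteq D^j$ be preserved by $e$. Given a compact representation of $R$, the tuples of $S$, and coordinates $i_1,\ldots,i_j$, one can compute a compact representation of $\{t\in R:(t_{i_1},\ldots,t_{i_j})\in S\}$ in time polynomial in $n$ and $|D|^j$.

Three further facts follow from the definition.

- The tuples that differ from a fixed tuple in fewer than $k$ coordinates represent $D^n$.
- The product of representations of two relations represents their product.
- Deleting trailing coordinates from a representation gives a representation of the projection.

A representation is empty only if the relation is. So by restricting to singletons, we can test in polynomial time whether a relation has a tuple with prescribed values.

**Proof of Theorem 12.** We run bundle tracking with a different data structure. If $K(X)$ is contained in a beam, we store $R_X$ as a table with at most $d^{w_c}$ rows. Otherwise the bundle is closed. We then view $R_X$ as a relation on $D$, with coordinates for the tag and for the current values, and store a compact representation of it.

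The initial relation is obtained from a power of $D$ by restricting with the sets $I_Z$ and with equalities. For an update we proceed as follows.

1. Put a fresh, unconstrained copy of all the coordinates in front.
2. Restrict by equalities between the new tag and the old tag.
3. Restrict by the transition relation of each $Z\in K(X)$, between the old values and the new value of $Z$.
4. Restrict the new values by the formulas $W_a(Y=y)$ for the observed literals with $Y\in O(X)$.
5. Delete the old coordinates.

This computes exactly the update of Definition 7, and all the relations involved are preserved by $e$. The values of the determined variables can be computed directly and substituted in steps 3 and 4. Since each $Z$ lies in a beam together with its causes, the restrictions in these steps have at most $w_c+1$ coordinates. An update therefore takes time and space $O^*(d^{O(w_c)})$.

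Queries are answered by Lemma 17, which reduces them to membership tests. The join of the sets $J_Y$ splits over the components of the anchor graph. We test each component for a solution by enumerating its at most $d^w$ valuations. The sets $J_Y$ that involve only determined variables, or no variables, are simply tested for emptiness. If any test fails, the belief is empty.

Otherwise, to decide whether $X=x$ is possible for a query variable $X$, we enumerate the valuations of the variables in $M(X)$ that are not determined and of the components that meet $M(X)$. We look for one that satisfies the sets $J_Y$ of these components and gives the tag of a row of $R_X$ with $X=x$. By Lemma 16, at most $w$ variables are enumerated. The enumerations need only polynomial extra space. ∎

### A.5 The Dichotomy

**Proof of Theorem 14, Part 1.** Keep a compact representation of the whole belief. Update it as in the previous proof, with no tags, restricting by one atom at a time. Atoms have bounded arity, so each step takes polynomial time. The representation has the same unary projections as the belief, and these answer all the queries. ∎

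For Part 2, a *polymorphism* is an operation that preserves all the relations in $\Gamma$. *Day operations* are operations $m_0,\ldots,m_\ell$ of arity 4 that satisfy

$$
\begin{aligned}
&m_0(x,y,z,v)=x,\qquad m_\ell(x,y,z,v)=v,\\
&m_i(x,y,y,x)=x &&\text{for all } i,\\
&m_i(x,x,v,v)=m_{i+1}(x,x,v,v) &&\text{for even } i<\ell,\\
&m_i(x,y,y,v)=m_{i+1}(x,y,y,v) &&\text{for odd } i<\ell.
\end{aligned}
$$

We use three published results. An algebra with Day term operations generates a congruence modular variety [Day, 1969]. A finite, finitely related algebra in such a variety has few subpowers [Barto, 2018]. A finite algebra with few subpowers has an edge term operation [Berman *et al.*, 2010]. Applied to the algebra of polymorphisms of $\Gamma$, they give:

> If a finite language $\Gamma$ has Day polymorphisms, then it has an edge polymorphism.

Let $\pi_1(x,y)=x$ and $\pi_2(x,y)=y$. For binary operations $p,u,u'$ on $D$, write $u\xrightarrow{p}u'$ if there is a polymorphism $t$ of arity 5 such that, for all $x,y\in D$,

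$$
t(x,x,y,y,y)=p(x,y),\quad t(x,y,x,y,x)=u(x,y),\quad t(x,y,x,y,y)=u'(x,y). \tag{1}
$$

**Lemma 18.** *Suppose that $\Gamma$ has no edge polymorphism. Let $q\ge1$ and $p_1,\ldots,p_q\in\{\pi_1,\pi_2\}$. There is a chain*

$$\pi_1=u_0\xrightarrow{p_1}u_1\xrightarrow{p_2}\cdots\xrightarrow{p_q}u_q=\pi_2$$

*if and only if some $p_j$ is $\pi_2$.*

*Proof.* Taking $t$ to be each of the five projections gives

$$\pi_1\xrightarrow{\pi_1}\pi_1,\quad \pi_2\xrightarrow{\pi_1}\pi_2,\quad \pi_1\xrightarrow{\pi_2}\pi_1,\quad \pi_2\xrightarrow{\pi_2}\pi_2,\quad \pi_1\xrightarrow{\pi_2}\pi_2.$$

If $p_j=\pi_2$, we can stay at $\pi_1$ before step $j$, move to $\pi_2$ at step $j$, and stay there.

Conversely, suppose that all the $p_j$ are $\pi_1$ and that a chain exists, with polymorphisms $t_1,\ldots,t_q$. Let $m_0(x,y,z,v)=x$ and $m_{2q+1}(x,y,z,v)=v$, and for $1\le j\le q$ let

$$m_{2j-1}(x,y,z,v)=t_j(x,v,y,z,y),\qquad m_{2j}(x,y,z,v)=t_j(x,v,y,z,z).$$

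These are polymorphisms, and they satisfy Day's identities:

- At $(x,y,y,x)$, both $m_{2j-1}$ and $m_{2j}$ equal $t_j(x,x,y,y,y)=x$, and $m_0$ and $m_{2q+1}$ also equal $x$.
- At $(x,y,y,v)$, both $m_{2j-1}$ and $m_{2j}$ equal $t_j(x,v,y,y,y)$.
- At $(x,x,v,v)$, both $m_{2j}$ and $m_{2j+1}$ equal $u_j(x,v)$, for $0\le j\le q$.

So $\Gamma$ has an edge polymorphism, which is a contradiction. ∎

**Proof of Theorem 14, Part 2.** The state variables form blocks that hold tables of operations on $D$. There are $n$ static blocks $\mathbf p_1,\ldots,\mathbf p_n$ and one block $\mathbf u$, each with $|D|^2$ variables, and one block $\mathbf t$ with $|D|^5$ variables. All are initially unconstrained.

For each variable in $\mathbf u$ or $\mathbf t$, there is an action that gives it an arbitrary value and leaves the others unchanged. To *forget* a block is to do these actions for all its variables. There is also an action with no effects. For each atom $\alpha$ over $\Gamma$ and the state variables, there is an observable $Y_\alpha$ with $W_a(Y_\alpha=1)=\alpha$ and $W_a(Y_\alpha=0)=\mathit{true}$ for all $a$. To *assert* a conjunction is to observe $Y_\alpha=1$ for each of its atoms, using the action with no effects. One more action, never used, has a precondition on every state variable, so that the standing assumption on observables holds.

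This is a $\Gamma$-problem of polynomial size. No state variable has immediate causes, so each beam is a single variable or the scope of an atom.

The statement that $\mathbf t$ is a polymorphism is a conjunction of atoms over $\Gamma$, with one atom for each relation and each choice of five of its tuples. Each equation in (1) is a conjunction of equalities between variables. The statement that a block equals $\pi_1$ or $\pi_2$, for a specified one of the two, is a conjunction of singleton atoms. We can thus define the following sequence step$(i)$:

1. Forget $\mathbf t$.
2. Assert that $\mathbf t$ is a polymorphism, that $\mathbf t(x,x,y,y,y)=\mathbf p_i(x,y)$, and that $\mathbf t(x,y,x,y,x)=\mathbf u(x,y)$, for all $x,y$.
3. Forget $\mathbf u$.
4. Assert that $\mathbf u(x,y)=\mathbf t(x,y,x,y,y)$ for all $x,y$.

This sequence can take $\mathbf u$ from $u$ to $u'$ exactly when $u\xrightarrow{\mathbf p_i}u'$.

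For a non-empty $S\subseteq\{1,\ldots,n\}$, the sequence clause$(S)$ forgets $\mathbf u$, asserts $\mathbf u=\pi_1$, does step$(i)$ for each $i\in S$, and asserts $\mathbf u=\pi_2$. Whether a state survives it depends only on the static blocks. By Lemma 18, a state whose static blocks are all in $\{\pi_1,\pi_2\}$ survives if and only if $\mathbf p_i=\pi_2$ for some $i\in S$.

For a family $\mathcal S$ of subsets of size $\lfloor n/2\rfloor$, let $\tau_{\mathcal S}$ do clause$(S)$ for each $S\in\mathcal S$. This execution is possible, because the states in which every $\mathbf p_i$ is $\pi_2$ survive.

Now let $S$ be any subset of size $\lfloor n/2\rfloor$, and continue by asserting $\mathbf p_i=\pi_1$ for $i\in S$ and $\mathbf p_i=\pi_2$ for $i\notin S$. The continuation is possible if and only if no member of $\mathcal S$ is contained in $S$, that is, if and only if $S\notin\mathcal S$. Different families therefore lead to different memory states, and there are $2^{\binom n{\lfloor n/2\rfloor}}$ families. ∎

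### A.6 Backward Determinism

**Proof of Theorem 15.** Lemma 16 holds for the modified notions, with the same proof. We show by induction that, after each possible execution, $R_X$ consists exactly of the rows given by runs. This is true initially.

Assume it for $\tau$, and let $a$ be applicable. An *extension* is a run for $\tau$ followed by a successor state under $a$. Suppose that the tags of two extensions agree on a causally closed set $S$ of anchors. Then the extensions agree on $S\cap N$ at all times, by backward determinism applied from the last step to the first. They then agree on the rest of $S$ at all times, by determinism applied from the first step to the last.

After the update for $a$ and $o$, and before any deletion, $R_X$ consists of the rows of the extensions that satisfy the literals of $o$ on $O(X)$. This follows from the induction hypothesis, because every transition on $K(X)$ extends to a transition on $V$. Each of these extensions restricts to an $X$-run.

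Given a row with a live tag, choose such extensions for $X$ and for the classes outside $O(X)$, with compatible tags. Their restrictions agree wherever the bundles overlap, as we have just seen. They therefore merge into a run, as in Lemma 17. Conversely, the row of a run has a live tag. This completes the induction, and gives soundness and completeness.

The agreement property also shows that a tag fixes the current values of the anchors. So a table still has at most $d^{w_b}$ rows. The costs of an update and of one recomputation of liveness are as in Theorem 8. The last claim follows from the final paragraph of the proof of Theorem 6, since every variable that can create a link lies in at most one maximal beam. ∎
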